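# Near-Minimal Noise for Protecting Thematic Maps against Equivariant Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plotted kernel weighted average can disclose the values behind it. Hut et al. gave an amount of Gaussian noise that suffices under the $(p\%,\alpha)$ rule, for positive definite kernels and one fixed attack. We ask how much noise is necessary, and we allow every translation equivariant attack on the whole map by an attacker who knows up to $c$ other values. For any bounded kernel, any locations and $\alpha\le0.1$, a convex program gives safe Gaussian noise whose level is within a factor 1.39 of the minimum over all noise distributions. For a fixed bandwidth and values in a fixed positive range, we find how this minimum decays with the population size in several standard settings. With $c=0$, the decay exponent is twice that of the earlier method, both for Matérn kernels with evenly spread locations and for the Gaussian kernel with independent locations of bounded density.

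## 1 Introduction

Statistical institutes can show the spatial pattern of a variable, such as the energy use of enterprises, by plotting a smoothed average on a map. Since such a plot is computed directly from microdata, it needs disclosure control of its own. Sensitivity rules for smoothed maps are developed in [8,19], and a recent measure of the risk attached to locations is given in [18].

In differential privacy, functions are protected by Gaussian random fields in [6], and the privacy of conditioned fields is studied in [12]. The noise covariance is optimised in [4,15], and [13] shows that optimised Gaussian noise is nearly optimal among unbiased private mechanisms. These results concern an attacker who may know all records but one. Criteria based on estimation error appear in [3,20], which use Cramér–Rao bounds, and in [16], which chooses a covariance by semidefinite programming.

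Our starting point is the paper of Hut, Goseling, van Lieshout, de Wolf and de Jonge [7]. Their $(p\%,\alpha)$ rule demands that no value be estimated to within $p$ percent with probability above $\alpha$. Their main theorem gives a sufficient noise level when the kernel is positive definite and the attacker inverts the plot at the population locations. They leave open what happens if the attacker reads the plot elsewhere or tries to remove the noise, and what happens if locations coincide. We know of no later improvement of their theorem and of no matching lower bound.

In this paper, we determine the least safe noise level up to a factor that is below 1.39 for $\alpha\le0.1$. The result holds for all bounded kernels and all locations, against all equivariant attacks that use up to $c$ known values. For $N$ locations, with the bandwidth, $p$, $\alpha\le1/2$ and a positive range of values fixed, we obtain the following orders.

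| Kernel and locations | Level in [7] | Least safe level |
|---|---|---|
| Matérn of smoothness $\nu$, evenly spread | $N^{-\nu/2}$ | $((c+1)/N)^{\nu}$ |
| Epanechnikov, evenly spread, away from the map's edge | not covered | $((c+1)/N)^{1/4}$ |
| Gaussian, i.i.d. with bounded density, $c/N$ bounded away from 1 | $N^{-(1/2+o(1))\sqrt{N/2}}$ | $N^{-(1+o(1))\sqrt{(N-c)/2}}$ |

Sect. 2 fixes notation and Sect. 3 describes the attacks. The results are stated in Sect. 4 and proved in Sect. 5. A case that can be solved exactly is worked out in Sect. 6, and limitations are discussed in Sect. 7.

## 2 Preliminaries and Notation

The study region $\mathcal D\subset\mathbb R^2$ is open and bounded. It contains locations $r_1,\dots,r_N$, not necessarily distinct, with values $g_1,\dots,g_N>0$. A kernel is a bounded, symmetric probability density $k$ on $\mathbb R^2$. For a bandwidth $h$ and $b\in\mathbb R^N$, put
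$$\kappa(r)=\big(k((r-r_j)/h)\big)_{j=1}^N,\qquad G_b(r)=b\cdot\kappa(r).$$
The published plot is
$$\tilde m_h(r)=\frac{G_g(r)+\epsilon(r)}{G_{\mathbf 1}(r)},\qquad r\in\mathcal D_+=\{r\in\mathcal D: G_{\mathbf 1}(r)>0\}.$$
The attacker knows $k$, $h$ and the locations, so in effect observes $Y=G_g+\epsilon$ on $\mathcal D_+$. The noise $\epsilon$ may be any random field, and its law may depend on $g$. Its *level* is
$$\tau(\epsilon)=\sup_{r\in\mathcal D_+}\big(\mathbb E\,\epsilon(r)^2\big)^{1/2}.$$

For $0<p\le100$ and $0<\alpha<1$, we abbreviate
$$a_i=\frac{p\,g_i}{100},\qquad z=\Phi^{-1}\Big(\frac{1+\alpha}2\Big),\qquad \ell_\alpha=\sqrt{\frac{1-\alpha^2}{3\alpha^2}},$$
where $\Phi$ is the standard normal distribution function. Note that $z\ge\alpha\sqrt{\pi/2}$.

We speak of the *positive definite case* when $k$ is strictly positive definite and the locations are distinct. Then $K=(k((r_i-r_j)/h))_{i,j}$ is invertible, and we write
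$$v_i=\frac1{(K^{-1})_{ii}}=\min\{b^\top Kb: b_i=1\}\le k(0). \tag{1}$$
The attacker of [7] computes $K^{-1}(Y(r_j))_{j=1}^N$. Theorem 2 of [7] states that centred Gaussian noise with covariance $\sigma^2k((r-s)/h)$ is safe against this attacker if
$$\sigma\ge\sigma_H:=z^{-1}\max_i a_i\sqrt{v_i}. \tag{2}$$
The resulting level, $\tau_H=\sigma_H\sqrt{k(0)}$, is our benchmark.

## 3 Motivation and Attacker Scenario

Against the attacker of [7] alone, the square root, the maximum and the dependence on $\alpha$ can all be removed from (2). The argument is Bang's lemma [1].

**Theorem 1.** *In the positive definite case, there are signs $s_i=\pm1$ such that any perturbation with $\epsilon(r_i)=s_ia_iv_i$ for all $i$ makes every estimate of the attacker of [7] wrong by at least $p$ percent.*

*Proof.* Put $u_i=s_ia_iv_i$, so that the vector of errors is $K^{-1}u$. Choose the signs to maximise $u^\top K^{-1}u$. Changing one sign cannot increase this form, so $u_i\sum_{j\ne i}(K^{-1})_{ij}u_j\ge0$. Hence $|(K^{-1}u)_i|\ge(K^{-1})_{ii}|u_i|=a_i$. □

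This perturbation can be confined to tiny discs around the locations. For a continuous kernel, an attacker who reads the plot just outside those discs then recovers every value. A search for the least noise is therefore meaningful only against a wide class of attacks. The class cannot contain all estimators, since a constant guess may happen to be correct.

**Definition 1.** *Let $0\le c\le N-1$. An* attack *on $i$ with coalition $S\subset\{1,\dots,N\}\setminus\{i\}$, $|S|\le c$, is a measurable function $T$ of the observed field, which may depend on $(g_j)_{j\in S}$. It is* equivariant *if*
$$T(y+G_b)=T(y)+b_i$$
*for all fields $y$ and all $b$ that vanish on $S$. The noise is* $c$-safe *if $\mathbb P\{|T(Y)-g_i|<a_i\}\le\alpha$ for all $i$, all $S$ and all equivariant $T$.*

Measurability refers to the σ-algebra generated by point evaluations. Equivariance says that a change in the unknown values, with the noise held fixed, moves the estimate as much as its target. The class contains the attack of [7] and every linear estimator that reads finitely many points and is exact on noiseless plots. It also contains all corrections of these by a function of least squares residuals, linear or not. Thus 0-safety already implies safety in the sense of [7].

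## 4 Proposed Method and Main Results

We propose to perturb the values by a correlated Gaussian vector before smoothing. Let $V\subset\mathbb R^N$ be the span of the vectors $\kappa(r)$, $r\in\mathcal D_+$. A vector $x\in V$ *isolates* $i$ if $x_i=1$ and at most $c$ of its other entries are non-zero. For a positive semidefinite matrix $\Sigma$, write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$. We call $\Sigma$ *admissible* if $\|x\|_\Sigma\ge a_i$ for all $i$ and all $x$ that isolate $i$. For example, $\operatorname{diag}(a_i^2)$ is admissible. Define
$$\Gamma_c=\inf_{\Sigma\text{ admissible}}\ \sup_{r\in\mathcal D_+}\|\kappa(r)\|_\Sigma,\qquad \tau_c^*=\inf\{\tau(\epsilon):\epsilon\text{ is $c$-safe}\}.$$

Our main result needs no assumption on the kernel or the locations beyond those of Sect. 2, and in particular no positive definiteness.

**Theorem 2.** *(a) If $\Sigma$ is admissible and $\xi\sim\mathcal N(0,\Sigma/z^2)$, then the noise $G_\xi$ is $c$-safe.*

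*(b) For every $c$-safe noise $\epsilon$ with finite variances, whatever its law, there is an admissible $\Sigma$ such that $\operatorname{sd}\epsilon(r)\ge\ell_\alpha\|\kappa(r)\|_\Sigma$ for all $r\in\mathcal D_+$.*

*Consequently,*
$$\ell_\alpha\Gamma_c\le\tau_c^*\le\Gamma_c/z. \tag{3}$$

The two sides of (3) differ by the factor $1/(z\ell_\alpha)\le\sqrt{6/(\pi(1-\alpha^2))}$, which is below 1.39 for $\alpha\le0.1$. Since (b) holds pointwise, any safe noise is matched within this factor at all points simultaneously, also after division by $G_{\mathbf 1}$. Sect. 6 shows that the lower bound in (3) can be attained.

The constraints on $\Sigma$ are linear, so $\Gamma_c^2$ is the value of a convex program. If $V=\mathbb R^N$, they say that the principal submatrix of $\Sigma-a_i^2e_ie_i^\top$ on each set $S\cup\{i\}$ is positive semidefinite, where $e_i$ is the $i$-th unit vector. For $c=0$ this is just $\Sigma_{ii}\ge a_i^2$.

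Noise can also be saved without optimisation. In the positive definite case, let $Z$ be a centred Gaussian field with covariance $k((r-s)/h)$. For a set $A$ of indices, let $Z_A=Z-\mathbb E[Z\mid Z(r_j),\,j\in A]$, and let $v_A(r)=\operatorname{Var}Z_A(r)$ be the kriging variance.

**Theorem 3.** *In the positive definite case, partition the indices into sets $A$ and $B$, and let $Z'$ be an independent copy of $Z$. Then both $\sigma_HZ$ and $\sigma_H(Z_A+Z'_B)$ are 0-safe. Hence*
$$\tau_0^*\le\sigma_H\min\Big\{\sqrt{k(0)},\ \sup_{r\in\mathcal D_+}\sqrt{v_A(r)+v_B(r)}\Big\}.$$

The number $\sigma_H$ already contains one kriging standard deviation, and Theorem 3 supplies a second. This resembles the doubling of convergence orders in kernel interpolation [14]. The next two theorems show, in their settings, that the exponent does double and that no further gain in order is possible.

Fix a closed square $Q\subset\mathcal D$ and $\rho\ge1$. The locations are *evenly spread* if they lie in $Q$, their mutual distances are at least $N^{-1/2}/\rho$, and each point of $Q$ is within $\rho N^{-1/2}$ of one of them. We consider two families of kernels.

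- **(M)** The Matérn kernel of smoothness $\nu>0$, whose Fourier transform is proportional to $(1+|\omega|^2)^{-\nu-1}$.
- **(E)** The kernel proportional to $(1-|r|^2)_+^m$, for an integer $m\ge1$. Here we put $\nu=m/2-1/4$ and assume that $\mathcal D$ contains all points within distance $h$ of $Q$. The Epanechnikov kernel has $m=1$.

**Theorem 4.** *Assume (M) or (E), evenly spread locations, $0<g_-\le g_i\le g_+$ and $\alpha\le1/2$. Then, for $0\le c\le N-1$,*
$$\frac1C\,\frac{p\,g_-}{\alpha}\Big(\frac{c+1}N\Big)^{\nu}\le\tau_c^*\le C\,\frac{p\,g_+}{\alpha}\Big(\frac{c+1}N\Big)^{\nu}, \tag{4}$$
*where $C$ depends only on $k,h,\mathcal D,Q,\rho$. The upper bound is achieved by a stationary Gaussian field whose law depends on the values only through $g_+$. Under (M), $\tau_H$ satisfies (4) with $N^{-\nu/2}$ in place of $((c+1)/N)^\nu$.*

This stationary noise also limits attacks that are not equivariant.

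**Corollary 1.** *Assume (M) or (E) and evenly spread locations, and fix $g_+$. Let the values be independent, with densities that vanish outside $(0,g_+]$ and have total variation at most $\Delta$ on $\mathbb R$. If the stationary noise of Theorem 4 is added independently, then every attack with a coalition of size at most $c$ satisfies*
$$\mathbb P\{|T(Y)-g_i|<a_i\}\le\alpha+3\Delta\,p\,g_+/100,$$
*where the probability is over both the values and the noise.*

For uniformly distributed values the extra term is $6p/100$. For small $p$, this is about three times the success probability of the best guess made without the map.

**Theorem 5.** *Let $k$ be the Gaussian kernel and let the locations be drawn independently from a fixed bounded density on $\mathcal D$. Fix $h,p,\alpha$, bounds $0<g_-\le g_i\le g_+$ and $\theta>0$, and let $c=c_N\le(1-\theta)N$. Then, in probability as $N\to\infty$,*
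$$\frac{\log\tau_c^*}{\sqrt{(N-c)/2}\,\log N}\to-1,\qquad\frac{\log\tau_H}{\sqrt{N/2}\,\log N}\to-\frac12 .$$

Thus the level $\tau_H$, designed for an attacker who knows no values, is enough to resist large coalitions if the noise is shaped differently. Under (M) their size can be of order $\sqrt N$. In the setting of Theorem 5 it can be any fixed fraction of the population below $3/4$, with probability tending to one.

## 5 Proofs of Theorems 2–5

All safety statements in this section rest on one lemma, which adapts the calibration argument of [6]. We say that a centred Gaussian field $\epsilon$ *masks* a function $f$ if
$$\Big|\sum_l\lambda_lf(s_l)\Big|\le z\,\operatorname{sd}\Big(\sum_l\lambda_l\epsilon(s_l)\Big)$$
for all finite families $\lambda_l\in\mathbb R$, $s_l\in\mathcal D_+$.

**Lemma 1.** *If $\epsilon$ masks $f$, the laws of $\epsilon$ and $\epsilon+2f$ are at total variation distance at most $\alpha$. If for every $i$ and $S$ it masks $a_iG_b$ for some $b$ with $b_i=1$ and $b|_S=0$, then it is $c$-safe.*

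*Proof.* On a finite set of points, let $\Lambda$ be the covariance matrix of $\epsilon$. Masking implies that $f=\Lambda^{1/2}u$ there, with $|u|\le z$. The distance is therefore at most that between $\mathcal N(0,I)$ and $\mathcal N(2u,I)$, which is $2\Phi(|u|)-1\le\alpha$. Every measurable set can be approximated by cylinder sets under the sum of the two laws, so the bound extends to the fields.

Let $X=T(G_g+\epsilon)-g_i$ for an equivariant $T$. Replacing $\epsilon$ by $\epsilon+2a_iG_b$ turns $X$ into $X+2a_i$. Hence
$$\mathbb P\{|X|<a_i\}\le\mathbb P\{X<a_i\}-\mathbb P\{X+2a_i<a_i\}\le\alpha. \tag{5}$$
□

### 5.1 Proof of Theorem 2

(a) Fix $i$ and $S$, and let $U$ be the space of vectors supported on $S\cup\{i\}$. Admissibility gives $a_i|x_i|\le\|x\|_\Sigma$ on $U\cap V$. By the Hahn–Banach theorem, $x\mapsto x_i$ extends from $U\cap V$ to a linear functional $\varphi$ on $V$ with $a_i|\varphi(x)|\le\|x\|_\Sigma$.

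The functionals $\varphi$ on $V$ and $x\mapsto x_i$ on $U$ agree on the intersection, so they have a common extension $x\mapsto b\cdot x$ to $\mathbb R^N$. Then $b_i=1$ and $b|_S=0$. For $x=\sum_l\lambda_l\kappa(s_l)$, we get
$$a_i\Big|\sum_l\lambda_lG_b(s_l)\Big|=a_i|b\cdot x|\le\|x\|_\Sigma=z\,\operatorname{sd}\Big(\sum_l\lambda_lG_\xi(s_l)\Big),$$
and Lemma 1 applies.

(b) For $x\in V$, set
$$F(x)=\inf\Big\{\operatorname{Var}\sum_l\lambda_l\epsilon(s_l):\ \sum_l\lambda_l\kappa(s_l)=x\Big\}.$$
Take any one representation of $x$. Then $F(x)$ is the squared $L^2$ distance from the corresponding centred sum to the subspace of centred sums that represent $0$. So $F$ is a non-negative quadratic form on $V$, and $F(x)=\ell_\alpha^2\|x\|_\Sigma^2$ for some positive semidefinite $\Sigma$. Clearly $F(\kappa(r))\le\operatorname{Var}\epsilon(r)$.

It remains to show that $\Sigma$ is admissible. Let $x=\sum_l\lambda_l\kappa(s_l)$ isolate $i$, let $S$ be the rest of its support, and put $W=\sum_l\lambda_l\epsilon(s_l)$. For each real $t$, the attack
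$$T(y)=\sum_l\lambda_ly(s_l)-\sum_{j\in S}x_jg_j-t$$
is equivariant and has error $W-t$. So $\mathbb P\{|W-t|<a_i\}\le\alpha$ for all $t$.

We finish with a variance bound that goes back to Lévy. Add to $W$ an independent variable that is uniform on $(-a_i,a_i)$. The sum has a density bounded by $\alpha/(2a_i)$. Among such densities, the uniform one on an interval of length $2a_i/\alpha$ has the least variance. Hence $\operatorname{Var}W+a_i^2/3\ge a_i^2/(3\alpha^2)$, that is, $\operatorname{Var}W\ge\ell_\alpha^2a_i^2$. Taking the infimum over representations gives $\|x\|_\Sigma\ge a_i$. □

### 5.2 Proof of Theorem 3

Fix $i$, and assume by symmetry that $i\notin A$. Put $b=v_iK^{-1}e_i$ and $W=\sum_jb_jZ(r_j)$. Then $b_i=1$, $\operatorname{Var}W=v_i$ and $\operatorname{Cov}(W,Z(r))=G_b(r)$. This covariance vanishes at every $r_j$ with $j\ne i$, so $\operatorname{Cov}(W,Z_A(r))=G_b(r)$ as well.

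Both noises therefore satisfy $\operatorname{Cov}(W,\epsilon(r))=\sigma_HG_b(r)$. Since $a_i\sqrt{v_i}\le z\sigma_H$, the Cauchy–Schwarz inequality shows that they mask $a_iG_b$. □

### 5.3 Proof of Theorem 4 and Corollary 1

From here on we rescale so that $h=1$, and constants $C$ may change from line to line. We put $a=pg_+/100$ and use the conventions
$$f(r)=\int e^{\mathrm i\omega\cdot r}\hat f(\omega)\,d\omega,\qquad\hat b(\omega)=\sum_jb_je^{-\mathrm i\omega\cdot r_j},$$
so that $\hat G_b=\hat k\hat b$.

Let $\beta=2\nu+2>2$. Under (E), $\hat k$ is a multiple of $J_{m+1}(|\omega|)/|\omega|^{m+1}$. By the asymptotics of Bessel functions, it is a non-zero multiple of
$$|\omega|^{-\beta}\big(\cos(|\omega|-\vartheta)+O(1/|\omega|)\big) \tag{6}$$
for some phase $\vartheta$. In both families, therefore, $|\hat k(\omega)|\le C(1+|\omega|)^{-\beta}$.

**Upper bound.** We use local polynomial reproduction, see [17, Chap. 3]. It rests on the following consequence of the Hahn–Banach theorem. If $|P(r_i)|\le\lambda\max_{j\in A}|P(r_j)|$ on a linear space of polynomials, then there are weights with
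$$P(r_i)=\sum_{j\in A}w_jP(r_j)\ \text{ on that space},\qquad\sum_j|w_j|\le\lambda. \tag{7}$$

Fix an integer $M>\beta-2$. By equivalence of norms and scaling, there is an integer $L=L(M)$ with the following property. If a square is cut into $L^2$ equal cells, a polynomial of degree below $M$ varies on each cell by at most half of its maximum modulus on the square.

Put $R=3L\rho\lceil\sqrt{c+2}\,\rceil N^{-1/2}$, and suppose first that $R$ is at most the side of $Q$. Given $i$ and $S$, take a square of side $R$ in $Q$ that contains $r_i$. Each of its cells splits into at least $c+2$ squares of side $3\rho N^{-1/2}$, and each of those has a location in its interior. So we can pick, in every cell, a location with index outside $S\cup\{i\}$. For these locations, (7) holds with $\lambda=2$ for all degrees below $M$.

The vector $b=e_i-w$ has $b_i=1$, $b|_S=0$ and $\|b\|_1\le3$. Taylor expansion of the exponential around $r_i$ gives $|\hat b(\omega)|\le2(\sqrt2R|\omega|)^M/M!$. Hence
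$$|\hat b(\omega)|\le\chi(\omega):=3\min\{1,(R|\omega|)^M\},\qquad I:=\int|\hat k|\chi\le CR^{\beta-2}.$$
If $R$ exceeds the side of $Q$, then $(c+1)/N$ is bounded below, and we take $b=e_i$ and $\chi=3$. In both cases $I\le C((c+1)/N)^\nu$.

Let $\epsilon$ be the centred stationary Gaussian field with spectral density $(a/z)^2I|\hat k|\chi$. This is a high-pass version of the spectral allocation in [4]. Its level is $aI/z$. For $\Lambda(\omega)=\sum_l\lambda_le^{\mathrm i\omega\cdot s_l}$, we have
$$a\Big|\sum_l\lambda_lG_b(s_l)\Big|\le a\int|\hat k|\chi|\Lambda|\le a\Big(I\int|\hat k|\chi|\Lambda|^2\Big)^{1/2}=z\,\operatorname{sd}\Big(\sum_l\lambda_l\epsilon(s_l)\Big).$$
So $\epsilon$ masks $aG_b$, and hence $a_iG_b$, for all $i$ and $S$. Lemma 1 gives the upper bound in (4).

**Proof of Corollary 1.** With the same $b$, replace $(g,\epsilon)$ by $(g-2ab,\epsilon+2aG_b)$. This leaves $Y$ and the coalition's values unchanged, and increases $T(Y)-g_i$ by $2a$. Shifting one value by $t$ changes its law by at most $|t|\Delta/2$ in total variation. The joint law therefore changes by at most $a\Delta\|b\|_1+\alpha$. As in (5), $\mathbb P\{|T(Y)-g_i|<a\}\le\alpha+3a\Delta$, and $a_i\le a$. □

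**Lower bound.** Fix a smooth, real, even function $\psi$, supported in the open disc of radius $1/2$ around the origin, with $\int\psi^2=1$.

**Lemma 2.** *For locations in $Q$, $x\in\mathbb R^N$ and $0<R\le1$, the function $u_x=\sum_jx_j\psi((\cdot-r_j)/R)$ satisfies*
$$\int_{\mathbb R^2}u_x^2\le CR^{4-2\beta}\int_{\mathcal D}G_x^2,$$
*where $C$ does not depend on $N$, the locations, $x$ or $R$.*

*Proof.* We have $\hat u_x(\omega)=R^2\hat\psi(R\omega)\hat x(\omega)$ and $|\hat\psi(R\omega)|\le CR^{-\beta}(1+|\omega|)^{-\beta}$. So
$$|\hat u_x|\le CR^{2-\beta}|\hat G_x| \tag{8}$$
on any set $\Omega$ on which $(1+|\omega|)^{\beta}|\hat k(\omega)|$ is bounded away from zero.

Under (E), we use the Logvinenko–Sereda theorem [11]. It states that if $\Omega$ meets all squares of some fixed size in measure bounded away from zero, then $\int|\hat u|^2\le C\int_\Omega|\hat u|^2$ for all $u\in L^2$ supported in a fixed bounded set. By (6), we may take for $\Omega$ the set where $|\omega|$ is large and $|\cos(|\omega|-\vartheta)|\ge1/2$. This is a union of equally spaced annuli of equal width, so the theorem applies to $u_x$. As $G_x$ vanishes outside $\mathcal D$, the claim follows from (8) and Plancherel's identity.

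Under (M), (8) holds everywhere, so it suffices to prove $\int_{\mathbb R^2}G_x^2\le C\int_{\mathcal D}G_x^2$. If this fails, there are signed measures $\mu_n$ on $Q$ such that $f_n=k*\mu_n$ has norm 1 in $L^2(\mathbb R^2)$ and tends to 0 in $L^2(\mathcal D)$. The $\mu_n$ are bounded in the Sobolev space $H^{-\beta}$, so along a subsequence they converge weakly to a distribution $\mu$ supported in $Q$. Testing against exponentials times a fixed cut-off shows that $\hat\mu_n\to\hat\mu$ pointwise and $|\hat\mu_n(\omega)|\le C(1+|\omega|)^\beta$.

Outside any disc around the origin, $k$ agrees with a Schwartz function $\tilde k$. If the disc is small, then $f_n=\tilde k*\mu_n$ outside a fixed compact subset of $\mathcal D$. By dominated convergence, $\tilde k*\mu_n\to\tilde k*\mu$ in $L^2$. Hence $f_n$ converges in $L^2(\mathbb R^2)$, and its limit $f=k*\mu$ has norm 1.

Now $f$ vanishes on $\mathcal D$ and equals $\tilde k*\mu$ outside a compact subset of $\mathcal D$, so it is a Schwartz function. Since $\hat\mu$ is a multiple of $(1+|\omega|^2)^{\beta/2}\hat f$, so is $\mu$. Their supports are disjoint, which gives $\int f\mu=0$ and thus $\int\hat k|\hat\mu|^2=0$. So $\mu=0$, a contradiction. □

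By Lemma 2 with small $R$, $G_x$ vanishes on $\mathcal D$ only for $x=0$. Thus $V=\mathbb R^N$.

Now put $\delta=N^{-1/2}/\rho$ and redefine $R=\delta\sqrt{c+1}/4\le1$. An open disc of radius $R$ contains at most $c+1$ locations. Indeed, it contains at most one if $c\le3$, and at most $(2R/\delta+1)^2\le c+1$ otherwise, by comparison of areas.

Let $\phi=\psi*\psi$, so that $\phi(0)=1$. The vector $x^{(i)}=(\phi((r_j-r_i)/R))_j$ then isolates $i$. For any $\xi\in\mathbb R^N$,
$$(\xi\cdot x^{(i)})^2=\Big(R^{-2}\int u_\xi(r)\,\psi\Big(\frac{r-r_i}R\Big)dr\Big)^2\le R^{-2}\int_{|r-r_i|<R/2}u_\xi^2 .$$
Let $\Sigma$ be admissible and $\xi\sim\mathcal N(0,\Sigma)$. We sum over $i$, take expectations and apply Lemma 2. Each point lies in at most $c+1$ of the discs, so
$$N\min_ia_i^2\le(c+1)R^{-2}\,\mathbb E\int u_\xi^2\le C(c+1)R^{2-2\beta}\sup_r\|\kappa(r)\|_\Sigma^2 .$$
Since $(c+1)/N=16\rho^2R^2$, we obtain $\Gamma_c\ge C^{-1}R^{2\nu}\min_ia_i$. The lower bound in (4) follows from (3).

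**The benchmark under (M).** Take $c=0$. The vector $b$ from the upper bound gives $v_i\le\int\hat k|\hat b|^2\le3I\le CN^{-\nu}$. Conversely, with $R=\delta/4$, every $b$ with $b_i=1$ satisfies
$$1=(b\cdot x^{(i)})^2\le\int\hat k|\hat b|^2\cdot\int\frac{R^4|\hat\phi(R\omega)|^2}{\hat k(\omega)}\,d\omega\le CR^{-2\nu}\,b^\top Kb .$$
By (1), $v_i$ is of order $N^{-\nu}$. As $z$ is of order $\alpha$ for $\alpha\le1/2$, the claim follows from (2). □

### 5.4 Proof of Theorem 5

Factorial decay of kriging variances is a known feature of the Gaussian kernel, see [10]. Here we need the exact exponent, uniformly over coalitions.

Translate so that $[0,\delta]^2\subset\mathcal D$ for some $\delta>0$. In this subsection $Q=[-L,L]^2$, with $L\ge1$ and $\mathcal D\subset Q/2$, and $\|P\|$ is the maximum modulus on $Q$. We use two facts on non-zero polynomials $P$ of total degree at most $n$, where $n\ge1$.

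First, the Remez inequality of [2] states that $\|P\|\le(8|Q|/|E|)^n\sup_E|P|$ for every measurable $E\subset Q$ of positive area. So, if $X$ has a bounded density on $Q$,
$$\mathbb P\{|P(X)|\le t^n\|P\|\}\le Ct,\qquad t>0. \tag{9}$$
Secondly, the absolute values of the coefficients of $P$ sum to at most $C^n\|P\|$. This follows by expanding $P$ in products of Chebyshev polynomials.

For a multi-index $\gamma$, put $\mu_\gamma(b)=\sum_jb_je^{-|r_j|^2/2}r_j^\gamma$. Expansion of $e^{r\cdot s}$ gives
$$G_b(r)=k(r)\sum_\gamma\mu_\gamma(b)\frac{r^\gamma}{\gamma!},\qquad b^\top Kb=\frac1{2\pi}\sum_\gamma\frac{\mu_\gamma(b)^2}{\gamma!}. \tag{10}$$
Finally, let $m=N-c-1$.

**Upper bounds.** Fix $0<\eta<1$ and let $n=\lfloor(1-\eta)\sqrt{2m}\rfloor$. For large $N$, the dimension $d=(n+1)(n+2)/2$ satisfies $m-d\ge\eta\theta N/2$. We claim that, for a small constant $t\in(0,1)$, with probability at least $1-2^{-N}$,
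$$\|P\|\le t^{-n}\max_{j\in A}|P(r_j)|\quad\text{whenever }|A|=m\text{ and }\deg P\le n. \tag{11}$$

The proof is a sample compression argument in the manner of [5]. Almost surely, the values at any $d$ locations determine $P$. Then $\{P:|P(r_j)|\le1,\ j\in A\}$ is a bounded polytope. If (11) fails, one of its vertices has $\|P\|>t^{-n}$. A vertex is specified by $d$ indices in $A$ and the values $\pm1$ at those locations.

There are at most $4^N$ choices of $A$, the indices and the signs. Fix one and condition on its $d$ locations. If the resulting polynomial has norm above $t^{-n}$, then by (9) the other $m-d$ constraints hold with probability at most $(Ct)^{m-d}$. For small $t$ we have $4^N(Ct)^{\eta\theta N/2}\le2^{-N}$, which proves the claim.

Assume (11). Given $i$ and $S$, choose $A$ of size $m$ disjoint from $S\cup\{i\}$, and take weights as in (7) with $\lambda=t^{-n}$. Put $b_j=(e_i-w)_j\,e^{(|r_j|^2-|r_i|^2)/2}$. Then $b_i=1$ and $b|_S=0$. Moreover, $\mu_\gamma(b)=0$ for $|\gamma|\le n$, and $|\mu_\gamma(b)|\le2t^{-n}L^{|\gamma|}$ for all $\gamma$.

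With independent standard normal variables $\zeta_\gamma$, define
$$\epsilon=\sum_{|\gamma|>n}\zeta_\gamma f_\gamma,\qquad f_\gamma(r)=\frac{4a}{z}\,t^{-n}(2L)^{|\gamma|}\,k(r)\frac{r^\gamma}{\gamma!}.$$
By (10), $aG_b=z\sum_{|\gamma|>n}u_\gamma f_\gamma$ with $|u_\gamma|\le2^{-|\gamma|-1}$, so $\sum u_\gamma^2\le1$. By Cauchy–Schwarz, $\epsilon$ masks $aG_b$. It does not depend on $i$ or $S$, so it is $c$-safe. Hence
$$\tau_c^*\le Ct^{-n}\sum_{l>n}\frac{(4L^2)^l}{l!}=e^{-n\log n+O(n)}.$$
For $c=0$, the same vectors, with (1) and (10), give
$$\max_iv_i\le Ct^{-2n}\sum_{l>n}\frac{(2L^2)^l}{l!}=e^{-n\log n+O(n)}.$$
Since $n\log n=(1-\eta+o(1))\sqrt{(N-c)/2}\,\log N$ and $\eta$ is arbitrary, both upper bounds follow.

**Lower bounds.** Now let $n$ be the least integer with $(n+1)(n+2)/2>m$, so that $n\sim\sqrt{2m}$. Fix $t>0$. Let $\Psi$ apply the map $x\mapsto(n/\delta)(e^{\delta x/n}-1)$ to both coordinates. As $n\to\infty$, it tends to the identity in $C^1$ on bounded sets. For large $n$, therefore, $\Psi(r_1)$ has a uniformly bounded density on $Q$.

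Using only $r_2,\dots,r_{m+1}$, choose $P$ of degree at most $n$ with $\|P\|=1$ that vanishes at $\Psi(r_2),\dots,\Psi(r_{m+1})$. By (9), $|P(\Psi(r_1))|>t^n$ with probability at least $1-Ct$. Multiplying out gives
$$P(\Psi(r))=\sum_{|\gamma|\le n}\lambda_\gamma e^{r\cdot s_\gamma},\qquad s_\gamma=\frac{\delta\gamma}{n}\in\mathcal D,\qquad\sum_\gamma|\lambda_\gamma|\le(Cn)^n .$$
The vector $x=\sum_\gamma\lambda_\gamma\kappa(s_\gamma)/k(s_\gamma)$ has entries $x_j=e^{-|r_j|^2/2}P(\Psi(r_j))$. So $x/x_1$ isolates 1, and every admissible $\Sigma$ satisfies
$$a_1|x_1|\le\|x\|_\Sigma\le(Cn)^n\sup_r\|\kappa(r)\|_\Sigma .$$
By (3), $\tau_c^*\ge e^{-n\log n-O(n)}$.

For $\tau_H$, take $c=0$ and choose $P=\sum P_\gamma r^\gamma$ in the same way, with the identity in place of $\Psi$. If $b_1=1$, then $\sum_\gamma P_\gamma\mu_\gamma(b)=e^{-|r_1|^2/2}P(r_1)$. Cauchy–Schwarz and (10) give $P(r_1)^2\le C^nn!\,b^\top Kb$. So $v_1\ge e^{-n\log n-O(n)}$ with probability at least $1-Ct$.

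In both bounds, only the $O(n)$ term depends on $t$. Letting $t\to0$ after $N\to\infty$ completes the proof. □

## 6 Case Study

We consider gridded data, for which the optimum can be found exactly. Let $k$ be Gaussian, $h=1$ and $c=0$. Let $\mathcal D$ be a rectangle and let the locations form a product grid parallel to its sides.

In one coordinate, denote the grid points by $x_0<\dots<x_n$. The function $e^{-(s-x)^2/2}$ is strictly totally positive: all its minors at increasing arguments are positive [9]. By Chebyshev's alternation theorem, some combination $\sum_jt_je^{-(s-x_j)^2/2}$ therefore has maximum modulus 1 on the corresponding closed side of $\mathcal D$, and equals $(-1)^l$ at points $s_0<\dots<s_n$. Write the product of these functions for the two coordinates as $G_t$, with $t\in\mathbb R^N$.

**Theorem 6.** *In this setting, if $1/\alpha$ is an integer, then*
$$\tau_0^*=\ell_\alpha\Gamma_0=\ell_\alpha\max_i\frac{a_i}{|t_i|}.$$

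*Proof.* By total positivity, the inverse of the matrix $(e^{-(s_l-x_j)^2/2})_{l,j}$ has a checkerboard sign pattern. So, in one coordinate, $|t_j|$ is the sum of the absolute values in row $j$ of that inverse. Taking products gives $e_i=\sum_l\lambda_l\kappa(s_l)$, with points $s_l\in\overline{\mathcal D}$ and $\sum_l|\lambda_l|=|t_i|$. By continuity of $\kappa$, we get $e_i\in V$ and $\Gamma_0\ge\gamma:=\max_ia_i/|t_i|$.

Conversely, let $\zeta$ be uniform on $1/\alpha$ points with spacing 2 and mean 0. Its variance is $\ell_\alpha^2$, so the noise $\zeta\gamma G_t$ has level $\ell_\alpha\gamma$. The error of an equivariant attack on $i$ is a constant plus $\zeta\gamma t_i$. Its possible values are at least $2a_i$ apart, so at most one lies in $(-a_i,a_i)$. The noise is thus 0-safe, and (3) finishes the proof. □

For an explicit comparison, let $\mathcal D$ be a square of $(n+1)^2$ cells of side $q$, with $n\ge1$. Place one location at the centre of each cell, and let all $a_i$ equal $a$. With $w=e^{-q^2}$ and $\Pi=\prod_{l=1}^n(1-w^l)$, we claim that
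$$\tau_H\ge\frac{a\,k(0)}z\,\Pi,\qquad\tau_0^*\le\frac{a\,k(0)}z\,\Pi^2 . \tag{12}$$

For the first bound, $K=k(0)\,K_1\otimes K_1$ with $K_1=(w^{(j-l)^2/2})_{j,l=0}^n$. Vandermonde's determinant gives $(K_1^{-1})_{nn}=1/\Pi$. So $v_i=k(0)\Pi^2$ at a corner of the grid.

For the second, put $x_j=jq$. The Gaussian binomial coefficients $\binom nj_w$ are at least 1, and the $q$-binomial theorem gives
$$f(x):=\sum_{j=0}^n(-1)^j\binom nj_we^{-(x-jq)^2/2}=e^{-x^2/2}\prod_{l=0}^{n-1}\big(1-w^{l+1/2}e^{qx}\big).$$
For $|x|\le q/2$, the factor with index $l$ lies between $0$ and $1-w^{l+1}$, so $|f(x)|\le\Pi$. The identity
$$f(x+q)\big(1-w^{n-1/2}e^{qx}\big)=-f(x)\big(1-w^{1/2}e^{-qx}\big)$$
shows that $|f(x+q)|\le|f(x)|$ for $-q/2\le x\le(n-1)q/2$. Together with $|f(nq-x)|=|f(x)|$, this gives $|f|\le\Pi$ along the whole side. If $b$ is the tensor square of the coefficient vector of $f$, then $a^2bb^\top$ is admissible. Hence $\Gamma_0\le a\,k(0)\Pi^2$, and (12) follows from (3).

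The subset studied in [7] has 918 enterprises on 2 km × 2 km. For a $30\times30$ grid with equal values on that square, and the same two bandwidths, (12) gives the following levels in units of $a\,k(0)/z$.

| Bandwidth | $\tau_H$ | $\tau_0^*$ | Ratio |
|---|---|---|---|
| 80 m | $\ge0.289$ | $\le0.085$ | $\ge3.4$ |
| 100 m | $\ge0.094$ | $\le0.009$ | $\ge10$ |

## 7 Discussion

We replaced the sufficient condition (2) by upper and lower bounds that differ by a small constant. They apply to all equivariant attacks on the whole map, to coalitions, to kernels that are not positive definite and to coinciding locations. In the Matérn and Gaussian settings of Theorems 4 and 5, the least level for $c=0$ decays with twice the exponent of the level in [7].

The guarantees have limits. Apart from Corollary 1, they do not cover attacks that give up equivariance in order to use positivity, prior information, or the way the noise was calibrated to the data. The theorem of [7] does not cover these either. The extremely small levels in Theorem 5 show how little the rule demands for an analytic kernel, and should not be read as advice to publish almost unperturbed maps. Likewise, the noise of Sect. 6 has a single random degree of freedom, which one known value would reveal. In practice one should take $c\ge1$.

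Several questions remain. We have not closed the gap in (3) in general, and we have not determined the order of $\Gamma_c$ for the uniform kernel or for strongly clustered locations. It would also be useful to compare the proposed covariances on real enterprise data.
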